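# The Join of Two Tame Families of Regular Languages Can Be Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally testable languages are defined by the segments of their words, and piecewise testable languages by their subwords. It is decidable whether a regular language is a Boolean combination of languages of these two kinds. We show that decidability can be lost when the order of appearance of the subwords is taken into account. Using a cascade product, we define a variety of right piecewise testable languages and prove that it is tame, that is, $\kappa$-tame for graph equations in the sense of Almeida and Steinberg. We then prove that membership in its join with the locally testable languages is undecidable, already over eight letters. As the locally testable languages are also tame, this answers negatively the question whether joins preserve tameness. We also prove that separation is undecidable for some other joins. One of them is $(\mathbf R*\mathbf{Ab}_2)\vee(\mathbf R*\mathbf{Ab}_3)$, whose two members were already known to be tame.

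## 1 Introduction

Since the regular languages cannot be identified from positive data [16], inference algorithms work inside smaller families, which usually depend on a parameter $k$. García and Ruiz [15] gave two such algorithms. One uses the subwords of length $k$ of the sample, and the other uses its segments of length $k$. Both record the order in which these appear, and the second is obtained from the first by a cascade product with a fixed transducer.

For the locally testable languages [10] and for the piecewise testable languages [20], one can decide from an automaton whether a suitable $k$ exists. A learner that uses two kinds of evidence at once works in the *join* of two families, the set of Boolean combinations of their members. It is natural to ask whether the join of two well understood families is again decidable.

Decidability of the two members is not enough. Albert, Baldinger and Rhodes [1] deduced this from the undecidability of the identity problem for finite semigroups. Positive results have therefore been based on stronger properties, such as the decidability of pointlike sets [21] and the *tameness* of Almeida and Steinberg [7]. A tame family has decidable membership, separation and pointlike sets.

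Many joins have been decided with these methods. Examples are the join of the piecewise testable and the group languages [4], [21] and several joins involving the locally testable languages [11]. Almeida, Costa and Zeitoun [6] proved that the join of any tame family with the piecewise testable languages is tame. For the right piecewise testable languages, where the order of the subwords matters, they needed an extra identity on the other member. Whether joins preserve tameness in general is recorded as unknown in [5, Section 3].

We show that they do not, and that even decidable membership can be lost. The results are the following.

1. Pass a word through a fixed transducer, defined by a computable congruence of finite index that is invariant under non-erasing morphisms. Keep the final state and, in order, the first $k$ occurrences of each output symbol. The languages determined by this information for some $k$ form a tame variety (Theorem 9).
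2. One of these varieties consists of right piecewise testable languages, and its join with the locally testable languages has undecidable membership over eight letters (Theorem 15). In this join, the least suitable $k$ has no computable bound in the size of the automaton (Corollary 16).
3. The join of another of these varieties with the right piecewise testable languages has undecidable separation (Theorem 17). So the extra hypothesis in [6] cannot simply be dropped.
4. Separation is undecidable for the join of $\mathbf R*\mathbf{Ab}_2$ with $\mathbf R*\mathbf{Ab}_3$, and for its join with the star-free languages (Theorem 18).

Tameness always refers here to the signature $\kappa$ and to graph equations. We do not settle the corresponding question for complete tameness, which allows arbitrary equations.

The reductions start from the infinite Post correspondence problem [14], [19]. They represent a morphism by two projections of one word, as in Nivat's theorem (see [8]).

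## 2 Definitions and notation

### 2.1 Words and families of languages

Alphabets are finite, $\varepsilon$ is the empty word, and languages are subsets of $\Sigma^+$. The set of symbols of a word $x$ is $\alpha(x)$. For $T\subseteq\Sigma$, the projection $\pi_T$ erases the symbols outside $T$. For a finite or infinite word $x$, we write $\mathrm{pr}_k(x)$ for its prefix of length $k$, with $\mathrm{pr}_k(x)=x$ if $|x|<k$. The symbols of a *segment* are consecutive, while those of a *subword* need not be.

A *variety* is a family of regular languages closed under Boolean operations, quotients and inverses of non-erasing morphisms. Varieties correspond to pseudovarieties of finite semigroups [13], [2], and we apply the same terms to both. The *join* $\mathcal V\vee\mathcal W$ consists of the Boolean combinations of languages of $\mathcal V$ and $\mathcal W$. It corresponds to the join of the two pseudovarieties.

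The *membership problem* asks whether the language of a given automaton is in $\mathcal V$. The *separation problem* asks, given automata for $L_0$ and $L_1$, whether some language of $\mathcal V$ contains $L_0$ and is disjoint from $L_1$.

### 2.2 Definitions concerning segments and subwords

**Definition 1** Write $x\sim_k y$ if $x=y$, or if $x$ and $y$ have length at least $k$, the same prefix and suffix of length $k-1$, and the same segments of length $k$. A language is *locally testable* ($LT$) if it is a union of classes of some $\sim_k$. It is *locally threshold testable* ($LTT$) if, for some $k$, membership depends only on that prefix and suffix and on the number of occurrences, counted up to $k$, of each segment of length at most $k$.

**Definition 2** Write $x\equiv_k y$ if $x$ and $y$ have the same subwords of length at most $k$. Write $x\equiv_{k,R}y$ if every prefix of either word is $\equiv_k$-equivalent to some prefix of the other. A language is *piecewise testable* ($PWT$) if it is a union of classes of some $\equiv_k$. It is *right piecewise testable* ($RPWT$) if it is a union of classes of some $\equiv_{k,R}$.

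These relations are congruences of finite index. The varieties $LT$, $PWT$ and $RPWT$ correspond to the pseudovarieties $\mathbf{LSl}$, $\mathbf J$ and $\mathbf R$ [10], [20], [9]. We use a simple case of a lemma of Simon [20]:

$$\alpha(u_1)=\dots=\alpha(u_k)\supseteq\alpha(v)\quad\Longrightarrow\quad u_1\cdots u_k\,v\equiv_{k,R}u_1\cdots u_k. \tag{1}$$

It holds because $u_1\cdots u_k$ already contains every word of length at most $k$ over $\alpha(u_1)$ as a subword.

### 2.3 Definitions concerning tameness

A *$\kappa$-term* is built from symbols by products and the operation $t\mapsto t^{\omega-1}$. We abbreviate $t^{\omega-1}t$ to $t^\omega$. For $n\ge2$, let $t\langle n\rangle$ be the word obtained by reading every exponent $\omega-1$ as $n!-1$. Under a morphism into a finite semigroup, the image of $t\langle n\rangle$ is eventually constant. That constant is the *value* of $t$. Morphisms send $\varepsilon$ to an adjoined identity $1$.

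**Definition 3** A *graph system* consists of a finite directed graph, a morphism $\varphi:\Sigma^+\to S$ into a finite semigroup, and a prescribed element of $S\cup\{1\}$ for each vertex and of $S$ for each edge. A *labeling* $\eta$ assigns to each vertex and edge a word whose image under $\varphi$ is the prescribed element. It *commutes under* a morphism $\psi$ if

$$\psi(\eta(x)\eta(e))=\psi(\eta(x'))\quad\text{for every edge } e \text{ from } x \text{ to } x'.$$

The system is *solvable over* a pseudovariety $\mathbf V$ if, for every morphism $\psi$ from $\Sigma^+$ into a member of $\mathbf V$, some labeling commutes under $\psi$. A *$\kappa$-solution* is a single labeling, with $\kappa$-terms in place of nonempty words, that commutes under all these $\psi$.

By compactness, solvability is equivalent to the existence of a solution in profinite words.

**Definition 4** [7] A pseudovariety $\mathbf V$ is *tame* if:

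1. It is recursively enumerable.
2. It is decidable whether two $\kappa$-terms have equal values under all morphisms into members of $\mathbf V$.
3. Every graph system solvable over $\mathbf V$ has a $\kappa$-solution.

We use the following known results.

- Tameness implies decidable membership, separation and pointlike sets [7], [3].
- $\mathbf{LSl}$ is tame [12].
- $\mathbf R$ is tame, and $\mathbf J\vee\mathbf V$ is tame whenever $\mathbf V$ is [6].
- If $\mathbf V$ is tame and the finitely generated free objects of $\mathbf W$ are finite and computable, then the semidirect product $\mathbf V*\mathbf W$ is tame [5, Theorem 3.9].

### 2.4 The infinite Post correspondence problem

An *instance* consists of a set $I=\{1,\dots,r\}$ and two morphisms $g_0,g_1:I^+\to\{0,1\}^+$. A *solution* is an infinite word over $I$ that has the same image under both. The existence of a solution is undecidable [19] (see also [14]). After composing with $0\mapsto01$, $1\mapsto10$, we may assume that every $g_y(i)$ contains both digits.

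Let $w\mapsto\overline w$ be the morphism given by $\overline i=a^ib$. Define two morphisms from $I^+$ to $\{a,b,0,1\}^+$ by

$$h_0(i)=\overline i\,g_0(i),\qquad h_1(i)=g_1(i)\,\overline i .$$

The projections of $h_y(w)$ on $\{a,b\}$ and on $\{0,1\}$ are $\overline w$ and $g_y(w)$.

**Lemma 5**

1. *If the instance has a solution, then for every $k$ there is $w\in I^k$ such that one of $g_0(w)$, $g_1(w)$ is a prefix of the other.*
2. *If it has no solution, then there is $N\ge1$ such that no $w,w'\in I^+$ satisfy both*
$$\mathrm{pr}_N(\overline w)=\mathrm{pr}_N(\overline{w'})\quad\text{and}\quad \mathrm{pr}_N(g_0(w))=\mathrm{pr}_N(g_1(w')).$$

*Proof.* For the first part, take a prefix of the solution.

For the second, the words whose two images are prefix-comparable form a prefix-closed set. By König's lemma this set is finite, so it contains no word of some length $m\ge 1$. Let $N$ be $m$ times the largest length of the words $\overline i$ and $g_y(i)$.

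Suppose that $w$ and $w'$ satisfy both equalities. The first gives $\mathrm{pr}_m(w)=\mathrm{pr}_m(w')$. Call this word $z$. If $|z|=m$, the second equality makes $g_0(z)$ and $g_1(z)$ prefixes of one word, contrary to the choice of $m$. If $|z|<m$, then $w=w'=z$ and $g_0(z)=g_1(z)$, so $zzz\cdots$ is a solution. ■

## 3 Tame families defined by order of appearance

### 3.1 The families $\mathcal O_\theta$

**Definition 6** Given $k\ge1$, an occurrence of a symbol in a word is *late* if at least $k$ occurrences of the same symbol precede it. The word $\rho_k(x)$ is obtained by deleting all late occurrences from $x$.

For example, $\rho_2(abaabcb)=ababc$. The word $\rho_1(x)$ is the list of symbols in order of appearance used in [15].

Properties:

1. Deleting any set of late occurrences from $x$ does not change $\rho_k(x)$.
2. The relation $\rho_k(x)=\rho_k(y)$ is a congruence of finite index and is preserved by every morphism. Indeed, a late occurrence stays late in any context, and its image under a morphism consists of late occurrences.
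3. $\rho_k(x)$ determines $\mathrm{pr}_k(\pi_T(x))$ for every $T$, since this prefix contains no late occurrence.
4. The words $\mathrm{pr}_{2k}(\pi_T(x))$, for all $T$, determine $\rho_k(x)$. The singletons $T$ give the number of occurrences of each symbol up to $k$. For $i,j\le k$, the earlier of the $i$-th $a$ and the $j$-th $b$ is among the first $2k$ symbols of $\pi_{\{a,b\}}(x)$, so their order is determined too.
5. $x\equiv_{k,R}y$ implies $\rho_k(x)=\rho_k(y)$, since the $i$-th $a$ is the position where the subword $a^i$ first appears.

Tests on the prefixes of all projections define the known pseudovariety $\mathbf{MK}$ [2]. Tests on projections are also used in phonology [18]. We apply them to the output of a transducer, following the cascade scheme of [15].

**Definition 7** A *control* $\theta$ assigns to each alphabet $\Sigma$ a congruence of finite index on $\Sigma^*$. We require that the quotient map onto $Q=\Sigma^*/\theta$ be computable from $\Sigma$, and that non-erasing morphisms send congruent words to congruent words.

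Write $[x]$ for the class of $x$, and let $\Gamma=Q\times\Sigma$. The *transducer* of $\theta$ is the map $\tau:\Sigma^*\to\Gamma^*$ given by

$$\tau(a_1\cdots a_n)=([\varepsilon],a_1)\,([a_1],a_2)\cdots([a_1\cdots a_{n-1}],a_n).$$

We call $[a_1\cdots a_{i-1}]$ the *state* in which $a_i$ is read. Put

$$x\approx_k y\iff [x]=[y]\ \text{ and }\ \rho_k(\tau(x))=\rho_k(\tau(y)).$$

The family $\mathcal O_\theta$ consists of the languages that are unions of classes of some $\approx_k$.

We need three kinds of control.

| Family | Information in $[x]$ |
|---|---|
| $\mathcal O_{\rm alph}$ | the set $\alpha(x)$ |
| $\mathcal O_{\rm last}$ | the last symbol of $x$, if there is one |
| $\mathcal O_p$ ($p=2,3$) | the number of occurrences of each symbol modulo $p$ |

For $\mathcal O_{\rm last}$, the transducer outputs the first symbol and then the segments of length 2.

**Proposition 8** *Every $\mathcal O_\theta$ is a recursively enumerable variety. The languages of $\mathcal O_{\rm alph}$ are right piecewise testable, and those of $\mathcal O_{\rm last}$ are star-free.*

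*Proof.* For $s\in Q$, let $\mu_s$ be the morphism $(s',a)\mapsto(ss',a)$ of $\Gamma^*$. Then $\tau(xy)=\tau(x)\,\mu_{[x]}(\tau(y))$, so $\approx_k$ is a congruence by Property 2.

A non-erasing morphism $f$ induces a map on the classes of $\theta$. The word $\tau(f(x))$ is the image of $\tau(x)$ under the morphism $(s,a)\mapsto\mu_{f(s)}(\tau(f(a)))$. Hence $f$ preserves $\approx_k$.

As $\approx_{k+1}$ refines $\approx_k$, the family $\mathcal O_\theta$ is a variety. Its semigroups are the quotients of the finite semigroups $\Sigma^+/{\approx_k}$, which can be listed.

For $\mathcal O_{\rm alph}$ we have $(xy)^{k+1}x\approx_k(xy)^{k+1}$, so the semigroups are in $\mathbf R$. For $\mathcal O_{\rm last}$ we have $x^{k+2}\approx_k x^{k+1}$, so they are aperiodic, and Schützenberger's theorem applies (see [13]). ■

### 3.2 Tameness

**Theorem 9** *For every control $\theta$, the variety $\mathcal O_\theta$ is tame.*

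The theorem follows from Proposition 8 and the next two lemmas.

Say that words $x_n$ *converge* to a finite or infinite word $\xi$ if, for each $m$, we have $\mathrm{pr}_m(x_n)=\mathrm{pr}_m(\xi)$ for all large $n$. Every sequence of words over $\Gamma$ has a convergent subsequence. If $\xi$ is finite, then eventually $x_n=\xi$.

**Lemma 10** *Equality of $\kappa$-terms over $\mathcal O_\theta$ is decidable.*

*Proof.* The value $[t]\in Q$ of a term is computable. For $s\in Q$ and $T\subseteq\Gamma$, induction on $t$ shows that the words $\pi_T\mu_s\tau(t\langle n\rangle)$ converge to the word $F_{s,T}(t)$ given by

$$F_{s,T}(a)=\pi_T((s,a)),\qquad F_{s,T}(tt')=F_{s,T}(t)\,F_{s[t],T}(t'),$$

$$F_{s,T}(t^{\omega-1})=F_{s,T}(t)\,F_{s[t],T}(t)\,F_{s[t]^2,T}(t)\cdots$$

Here a product stops at its first infinite factor. The sequence $s[t]^i$ is ultimately periodic. So every $F_{s,T}(t)$ is a computable finite or ultimately periodic word, and equality of such words is decidable.

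By Properties 3 and 4, two terms $t$ and $t'$ are equal over $\mathcal O_\theta$ exactly when $[t]=[t']$ and $F_{[\varepsilon],T}(t)=F_{[\varepsilon],T}(t')$ for all $T$. ■

**Lemma 11** *Every graph system solvable over $\mathcal O_\theta$ has a $\kappa$-solution.*

*Proof.* As usual in tameness proofs [6], [12], we pump factors of an approximate solution. The factors have to be chosen consistently for all projections and all edges.

For each $k$, choose a labeling $\eta_k$ that commutes modulo $\approx_k$. Let $U$ range over the vertices $x$ and the pairs $xe$, where $e$ is an edge leaving $x$. Put $U_k=\eta_k(x)$ in the first case and $U_k=\eta_k(x)\eta_k(e)$ in the second.

After passing to a subsequence, $\pi_T\tau(U_k)$ converges to a word $U^T$ for every $U$ and every $T\subseteq\Gamma$. If $e$ goes from $x$ to $x'$, then

$$(xe)^T=(x')^T,\qquad\text{and}\qquad (xe)^T=x^T\ \text{ whenever } x^T \text{ is infinite}. \tag{2}$$

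The first equality follows from Property 3. The second holds because $\tau(\eta_k(x))$ is a prefix of $\tau(\eta_k(x)\eta_k(e))$.

*Levels.* Fix $U$ and put $T_1=\Gamma$. While $U^{T_j}$ is infinite, let $R_j$ be the set of symbols that occur in it infinitely often, and put $T_{j+1}=T_j\setminus R_j$. This process stops at an index $d=d(U)\le|\Gamma|$ for which $U^{T_{d+1}}$ is finite. We call $1,\dots,d$ the *levels* of $U$. The sets $T_j$ and $R_j$ depend on $U$. By (2), $xe$ and $x'$ have the same levels and sets, and $T_1,\dots,T_{d(x)+1}$ are the same for $x$ and $xe$.

Choose $n_0$ at least as large as the length of every finite $U^T$. Take it large enough that, for every $U$ and level $j$, all symbols of $U^{T_j}$ after position $n_0$ belong to $R_j$. Then choose $n_0<n_1<n_2<\cdots$ so that, for every $U$, level $j$ and $i\ge 0$, the positions $n_i+1,\dots,n_{i+1}$ of $U^{T_j}$ contain every symbol of $R_j$.

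Let $P$ be the number of pairs $(U,j)$, and let $M=1+(|S|\,|Q|)^P$. Fix $k$ so large that

$$\mathrm{pr}_{n_M}(\pi_T\tau(U_k))=\mathrm{pr}_{n_M}(U^T)\quad\text{for all } U \text{ and } T.$$

In particular, $\pi_T\tau(U_k)=U^T$ whenever $U^T$ is finite.

*Cuts.* For $1\le i\le M$, the *cut* $(U,j,i)$ is the point of $U_k$ just after the $n_i$-th position at which $\tau(U_k)$ has a symbol of $T_j$.

Let $U=xe$. If $j\le d(x)$, this cut is the cut $(x,j,i)$ of the label $\eta_k(x)$. If $j>d(x)$, then $T_j\subseteq T_{d(x)+1}$, so $\tau(\eta_k(x))$ has at most $n_0$ symbols of $T_j$. The cut then lies in the label $\eta_k(e)$, after at least one of its symbols. In both cases, the label that contains the cut does not depend on $i$.

Color each cut with two values:

- the class in $Q$ of the prefix of $U_k$ before the cut;
- the image under $\varphi$ of the prefix of its label before the cut.

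By the choice of $M$, there are $i<i'$ such that the cuts $(U,j,i)$ and $(U,j,i')$ have the same color for every pair $(U,j)$. Call the factor between them *loop $j$* of $U_k$.

The part of $\tau(U_k)$ on loop $j$ has no symbol of $T_{j+1}$. The prefix of $\tau(U_k)$ up to the end of this loop has at most $n_0$ such symbols. Therefore loop $j+1$, if there is one, begins after loop $j$ ends.

*Pumping.* For $\ell\ge1$, replace every loop $z$ by $z^\ell$ in the label that contains it. By the second color, the labels keep their images under $\varphi$.

This turns $U_k$ into a word $U^{(\ell)}$ in which exactly the loops of $U_k$ have been repeated. By the first color, $[U^{(\ell)}]=[U_k]$, and $\tau(U^{(\ell)})$ arises from $\tau(U_k)$ by repeating the part on each loop $\ell$ times.

We claim that, with $n_i$, $n_{i'}$, $\ell$ and $T$ fixed, the word $\mathrm{pr}_\ell(\pi_T\tau(U^{(\ell)}))$ depends only on the limit words of $U$. There are two cases.

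- If $T\subseteq T_{d+1}$, no loop contributes a symbol of $T$. The projection is then $\pi_T(U^{T_{d+1}})$.
- Otherwise, let $j$ be least with $T\cap R_j\neq\emptyset$, so that $T\subseteq T_j$. Write $\xi=\mathrm{pr}_{n_i}(U^{T_j})$ and $\xi\zeta=\mathrm{pr}_{n_{i'}}(U^{T_j})$. The loops before loop $j$ contribute no symbol of $T_j$, so $\pi_T\tau(U^{(\ell)})$ begins with $\pi_T(\xi)\pi_T(\zeta)^\ell$. This word has length at least $\ell$, because $\zeta$ contains every symbol of $R_j$.

This proves the claim. Let $e$ go from $x$ to $x'$. By the claim, (2) and Property 4, we have $(xe)^{(\ell)}\approx_m(x')^{(\ell)}$ whenever $\ell\ge2m$. Replacing every loop $z$ by $z^\omega$ therefore gives a $\kappa$-solution. ■

## 4 An undecidable join with the locally testable languages

### 4.1 The reduction

In this section, $\tau$ and $\approx_k$ are those of $\mathcal O_{\rm alph}$. Fix an instance as in Section 2.4, and let

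$$\Sigma=\{a,b,0,1,c,d,\sharp_0,\sharp_1\}.$$

**Definition 12** The *tokens* are the words

$$q=ab01dc,\quad \sharp_0c,\quad \sharp_1c,\quad p_0=01c,\quad p_1=abc,\quad c,\quad dc,\quad t_y(i)=h_y(i)\,c,$$

where $y\in\{0,1\}$ and $i\in I$. Extend $t_0$ and $t_1$ to morphisms on $I^+$. For $x,y\in\{0,1\}$, let

$$B(x,y)=\sharp_xc\;\,p_x^+\;\,c^+\;\,t_y(I^+)\;\,(dc)^+ .$$

A word of $B(x,y)$ is a *block* of *type* $y$. The word of $I^+$ that it encodes is its *index word*. Finally, put

$$L=q\,B(0,0)\,B(1,1).$$

The tokens are pairwise distinct, and each contains $c$ exactly once, at its end. So a product of tokens has only one factorization into tokens. An automaton for $L$ can be computed from the instance.

The segments of a word of $L$ reveal how its two index words begin. When the runs of $c$ are long, they do not reveal which block holds which. The congruence $\approx_k$ tells the blocks apart, but when $p_0$ and $p_1$ are repeated often it sees only one projection of each $h_y(w)$. Exchanging the two encoded words can go unnoticed for every $k$ exactly when the instance has a solution.

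**Lemma 13** *If the instance has a solution, then $L\notin\mathcal O_{\rm alph}\vee LTT\vee PWT$.*

*Proof.* Given $k$, take $w\in I^k$ as in Lemma 5(1), and put

$$u=q\;\sharp_0c\,p_0^k\,c^k\,t_0(w)\,(dc)^k\;\sharp_1c\,p_1^k\,c^k\,t_1(w)\,(dc)^k,$$

$$v=q\;\sharp_0c\,p_0^k\,c^k\,t_1(w)\,(dc)^k\;\sharp_1c\,p_1^k\,c^k\,t_0(w)\,(dc)^k.$$

Then $u\in L$ and $v\notin L$.

Both exchanged factors are preceded by $c^k$ and followed by $(dc)^k$. So $u$ and $v$ have the same prefix and suffix of length $k-1$, and each segment of length at most $k$ occurs equally often in them.

Each of $t_0(w)$ and $t_1(w)$ is a product of $k$ words with alphabet $\{a,b,0,1,c\}$. Hence $t_0(w)\equiv_k t_1(w)$, and so $u\equiv_k v$.

In both words, the symbols after $\sharp_0$ in the first block are read in state $\Sigma\setminus\{\sharp_1\}$. The symbols after $\sharp_1$ are read in state $\Sigma$. We now delete late occurrences from $\tau(u)$ and $\tau(v)$.

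- In the first block, $p_0^k$ makes the symbols $0,1,c$ of $t_y(w)$ late. Deleting them leaves $\overline w$ in both words.
- In the second block, $p_1^k$ makes the symbols $a,b,c$ of $t_y(w)$ late. Deleting them leaves $g_1(w)$ in $u$ and $g_0(w)$ in $v$. The shorter of these is a prefix of the longer and contains each digit at least $k$ times. The rest of the longer one is therefore late, and we delete it too.

The two results are equal. By Property 1, $u\approx_k v$.

A language of the join is a Boolean combination of finitely many languages from the three families. For large $k$, none of them distinguishes $u$ from $v$. ■

**Lemma 14** *If the instance has no solution, then $L\in\mathcal O_{\rm alph}\vee LT$.*

*Proof.* Take $N$ from Lemma 5(2). Let $D$ be the largest length of a token, and put $k=(N+3)D$. It suffices to show that $u\in L$, $u\sim_k v$ and $u\approx_k v$ imply $v\in L$.

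We first find the shape of $v$. Like $u$, it ends in $cdc$, and each of its segments of length $D$ contains $c$. Cut $v$ after each $c$. The first two pieces are the first two tokens of $u$. Any other two consecutive pieces, together with the preceding $c$, form a segment of $u$, so they are consecutive tokens of $u$. In $u$, consecutive tokens obey the following table.

| Token | Possible next token |
|---|---|
| $q$ | $\sharp_0c$ |
| $\sharp_xc$ | $p_x$ |
| $p_x$ | $p_x$ or $c$ |
| $c$ | $c$ or some $t_y(i)$ |
| $t_y(i)$ | some $t_y(j)$ with the same $y$, or $dc$ |
| $dc$ | $dc$ or $\sharp_1c$ |

Thus $v$ consists of $q$, a block beginning with $\sharp_0$, and some number of blocks beginning with $\sharp_1$. Since $u\approx_k v$, the symbol $\sharp_1$ occurs exactly once in $v$. Since $u\sim_k v$, blocks of both types occur in $v$. So either $v\in L$ or

$$v\in q\,B(0,1)\,B(1,0).$$

Assume the latter. Let $w_0,w_1$ be the index words of the two blocks of $u$, in order, and let $w_0',w_1'$ be those of $v$.

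For $y\in\{0,1\}$, consider the word $cc\,t_y(\mathrm{pr}_N(w_y))$, followed by $d$ if $|w_y|<N$. It is a segment of $u$ of length at most $k$, so it is a segment of $v$. In $v$, the factor $cc$ is followed by a token $t_y(i)$ only at the start of the encoded index word in the block of type $y$. Therefore

$$\mathrm{pr}_N(w_0)=\mathrm{pr}_N(w_1'),\qquad \mathrm{pr}_N(w_1)=\mathrm{pr}_N(w_0'). \tag{3}$$

Project $\tau(u)$ and $\tau(v)$ on the symbols $a,b$ read in state $\Sigma\setminus\{\sharp_1\}$. The results spell $\overline{w_0}$ and $\overline{w_0'}$. Their projections on the digits read in state $\Sigma$ spell $g_1(w_1)$ and $g_0(w_1')$. By Property 3,

$$\mathrm{pr}_N(\overline{w_0})=\mathrm{pr}_N(\overline{w_0'}),\qquad \mathrm{pr}_N(g_0(w_1'))=\mathrm{pr}_N(g_1(w_1)). \tag{4}$$

From (3) and the first equality of (4) we get

$$\mathrm{pr}_N(\overline{w_1'})=\mathrm{pr}_N(\overline{w_0})=\mathrm{pr}_N(\overline{w_0'})=\mathrm{pr}_N(\overline{w_1}).$$

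Together with the second equality of (4), this contradicts Lemma 5(2). ■

**Theorem 15** *Let $\mathcal C$ be any family of languages with*

$$\mathcal O_{\rm alph}\vee LT\ \subseteq\ \mathcal C\ \subseteq\ \mathcal O_{\rm alph}\vee LTT\vee PWT .$$

*Membership in $\mathcal C$ is undecidable for automata over eight letters. In particular, the join of the two tame varieties $\mathcal O_{\rm alph}$ and $LT$ has undecidable membership.*

*Proof.* By Lemmas 13 and 14, $L\in\mathcal C$ if and only if the instance has no solution. The two varieties are tame by Theorem 9 and [12]. ■

The syntactic semigroup of $L$ is computable, so membership of finite semigroups in the corresponding join of pseudovarieties is also undecidable. Hence joins preserve neither tameness, nor decidability of pointlike sets, nor decidability of separation.

By [6], the variety $\mathcal O_{\rm alph}\vee PWT$ is tame. It lies between $PWT$ and $RPWT$. Its join with $LT$ is undecidable by Theorem 15, although $PWT\vee LT$ is tame.

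### 4.2 An example

Let $I=\{1\}$, $g_0(1)=01$ and $g_1(1)=0101$. The word $111\cdots$ is a solution. For $k=2$, the word $u$ of Lemma 13 is

$$q\;\sharp_0c\,(01c)^2c^2\,\underline{(ab01c)^2}\,(dc)^2\;\sharp_1c\,(abc)^2c^2\,\underline{(0101abc)^2}\,(dc)^2,$$

and $v$ is obtained by exchanging the underlined factors. In both words, $\rho_2\circ\tau$ keeps $abab$ from the factor in the first underlined place and $0101$ from the factor in the second.

### 4.3 Consequences for inference and for identities

The *order* of a language of $\mathcal O_{\rm alph}\vee LT$ is the least $k$ for which it is a union of classes of ${\sim_k}\cap{\approx_k}$. Given $k$, the languages of order at most $k$ are identified from positive data by returning the union of the classes met by the sample. However, a bound on the size of the target does not allow one to compute a sufficient $k$.

**Corollary 16**

1. *Over eight letters, no computable function of $n$ bounds the order of all languages of $\mathcal O_{\rm alph}\vee LT$ accepted by $n$-state automata.*
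2. *The pseudovariety of $\mathcal O_{\rm alph}\vee LT$ is not defined by any set, finite or infinite, of identities between $\kappa$-terms.*

*Proof.* For a given $k$, one can decide whether a regular language is a union of classes of ${\sim_k}\cap{\approx_k}$. So membership in the join is recursively enumerable, and a computable bound on the order would make it decidable.

An identity holds in the join exactly when it holds in both members. By tameness, the valid identities between $\kappa$-terms can be listed. If some set of them defined the join, non-membership would also be recursively enumerable, contrary to Theorem 15. ■

## 5 Joins with undecidable separation

For separation, the format of the words need not be checked, and a simpler scheme suffices. We choose a regular language $E$ and a regular substitution $\sigma$ on $\{a,b,0,1\}$, and put

$$L_y=E\,\sigma(h_y(I^+)),\qquad y=0,1.$$

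Say that $\mathcal O_\theta$ *reads the indices* if a fixed projection of $\tau(u)$ spells $\overline w$ for all $y$, $w$ and $u\in E\sigma(h_y(w))$. We allow a fixed renaming of the symbols and a fixed number of repetitions of each. *Reading the digits* is defined in the same way, with $g_y(w)$ in place of $\overline w$.

Suppose that $\mathcal O_\theta$ reads the indices, $\mathcal O_{\theta'}$ reads the digits, and the instance has no solution. By Property 3 and Lemma 5(2), for large $k$ no word of $L_0$ is equivalent to a word of $L_1$ under both congruences $\approx_k$. Take the classes of the intersection of these congruences that meet $L_0$. Their union separates $L_0$ from $L_1$ and belongs to $\mathcal O_\theta\vee\mathcal O_{\theta'}$.

In each proof below it therefore remains to check the two readings, and to show that a solution prevents separation.

### 5.1 Order of subwords and order of segments

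**Theorem 17** *Separation is undecidable, over six letters, for the join of the tame varieties $RPWT$ and $\mathcal O_{\rm last}$.*

*Proof.* Let $\Sigma=\{a,b,0,1,c,\sharp\}$ and $z=0c1c$. Put $E=(acbcz)^+\sharp c\,z^+$ and

$$\sigma(a)=acz^+,\quad\sigma(b)=bcz^+,\quad\sigma(0)=00cz^+,\quad\sigma(1)=11cz^+.$$

The variety $\mathcal O_{\rm alph}\subseteq RPWT$ reads the indices, through the symbols $a,b$ read in state $\Sigma$. The variety $\mathcal O_{\rm last}$ reads the digits, through the segments $00$ and $11$.

Suppose that there is a solution. Given $k$, take $w$ from Lemma 5(1). Let $\sigma_k$ be the morphism obtained from $\sigma$ by choosing $z^k$ in $z^+$. Put

$$f=(acbcz)^{k+1}\sharp c\,z^k,\qquad u_y=f\,\sigma_k(h_y(w))\in L_y .$$

By (1), each factor $\sigma_k(0)$ or $\sigma_k(1)$ is absorbed by the preceding $z^k$. Hence $u_0\equiv_{k,R}f\sigma_k(\overline w)\equiv_{k,R}u_1$.

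Every segment of length 2 that ends after $f$, other than $00$ and $11$, occurs at least $k$ times in $f$. Delete these late occurrences from the output of the transducer of $\mathcal O_{\rm last}$. What remains after $\tau(f)$ spells $g_y(w)$. As in Lemma 13, the part by which the longer image exceeds the shorter is also late. Both words end in $c$, so $u_0\approx_k u_1$ for $\mathcal O_{\rm last}$.

As $k$ is arbitrary, no language of the join separates $L_0$ from $L_1$. ■

### 5.2 Joins of known families

Let $\tau_p$ be the transducer of $\mathcal O_p$. Let $\mathcal R_p$ consist of the languages in which, for some $k$, membership of $x$ depends only on its symbol counts modulo $p$ and on the $\equiv_{k,R}$-class of $\tau_p(x)$.

By the wreath product principle (see [2], [22]), $\mathcal R_p$ corresponds to $\mathbf R*\mathbf{Ab}_p$, where $\mathbf{Ab}_p$ consists of the elementary abelian $p$-groups. It is tame by the results quoted in Section 2.3. It contains $\mathcal O_p$ by Property 5.

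**Theorem 18** *Let $\mathcal V$ be a variety that contains $\mathcal O_3$ or $\mathcal O_{\rm last}$ and whose semigroups satisfy $x^\omega x^3=x^\omega$. Then separation is undecidable for $\mathcal R_2\vee\mathcal V$, over five letters. This applies to $\mathcal V=\mathcal R_3$ and to the star-free languages.*

*Proof.* Let $\Sigma=\{a,b,0,1,c\}$ and $C=(c^6)^+$. For $(i,j)\in\{(0,0),(3,0),(0,3)\}$, put

$$Z_{ij}=C\,c^i\;0^6\;C\,c^{i+j}\;1^6\;C\,c^{j+2}\;a^6b^6\;c^4 .$$

In a word of $Z_{ij}$, every symbol occurs a multiple of 6 times. Modulo 6, the number of symbols $c$ before $0^6$ is $i$, before $1^6$ it is $j$, and before $a^6b^6$ it is 2. Put $E=Z_{00}^+$ and

$$\sigma(a)=a^6E,\quad\sigma(b)=b^6E,\quad\sigma(0)=Z_{30}E,\quad\sigma(1)=Z_{03}E.$$

The readings are as follows.

- $\mathcal O_2$ reads the digits, each three times, through the digits read in state $[c]$.
- $\mathcal O_3$ reads the indices, each symbol twice, through the symbols $a,b$ read in state $[\varepsilon]$.
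- $\mathcal O_{\rm last}$ reads the indices through the segments $ac$ and $cb$.

Suppose that there is a solution, and let $K\in\mathcal R_2\vee\mathcal V$. There are $k$ and a morphism $\psi$ into a semigroup of $\mathcal V$ such that membership of $x$ in $K$ depends only on $\psi(x)$, the symbol counts modulo 2, and the $\equiv_{k,R}$-class of $\tau_2(x)$.

Choose a multiple $n>k$ of 6 such that all $n$-th powers in this semigroup are idempotent. Let $z_{ij}\in Z_{ij}$ be obtained by choosing $c^n$ in each factor $C$, and write $z=z_{00}$. Define a morphism $\sigma_n$ by

$$a\mapsto a^6z^n,\quad b\mapsto b^6z^n,\quad 0\mapsto z_{30}z^{n-1},\quad 1\mapsto z_{03}z^{n-1}.$$

Take $w\in I^k$ from Lemma 5(1), and put $u_y=z^n\sigma_n(h_y(w))\in L_y$.

As $\psi(c^{n+3})=\psi(c^n)$, all the $z_{ij}$ have the same image under $\psi$. So $\sigma_n(0)$ and $\sigma_n(1)$ are sent to the idempotent $\psi(z^n)$, which is absorbed by what precedes it. Thus

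$$\psi(u_0)=\psi(z^n\sigma_n(\overline w))=\psi(u_1).$$

The words $z_{ij}$, $a^6$ and $b^6$ have even symbol counts, so $\tau_2$ acts on a product of them factor by factor. All symbols of $\tau_2(a^6)$ and $\tau_2(b^6)$ occur in $\tau_2(z)$. Each factor $\sigma_n(a)$ or $\sigma_n(b)$ is preceded by $z^k$. By (1),

$$\tau_2(u_y)\equiv_{k,R}\tau_2(z^n)\,\tau_2(\sigma_n(g_y(w))).$$

The shorter of $g_0(w)$ and $g_1(w)$ is a prefix of the other, and it is a product of $k$ words that contain both digits. A second use of (1) gives $\tau_2(u_0)\equiv_{k,R}\tau_2(u_1)$. All symbol counts of $u_0$ and $u_1$ are even. Hence $K$ contains both words or neither, and it does not separate $L_0$ from $L_1$.

It remains to check the two examples. The variety $\mathcal R_3$ contains $\mathcal O_3$. It satisfies the identity because, for every word $x$,

$$\tau_3(x^{3k+3})=\tau_3(x^3)^{k+1}\equiv_{k,R}\tau_3(x^3)^k=\tau_3(x^{3k}).$$

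The star-free languages contain $\mathcal O_{\rm last}$ by Proposition 8, and they satisfy $x^\omega x=x^\omega$. ■

The pair $\mathcal R_2$, $\mathcal R_3$ shows, without using Theorem 9, that joins do not preserve tameness. For the star-free languages alone, separation is decidable by Henckell's theorem [17].

## 6 Conclusions

The join of the locally testable and the piecewise testable languages is tame. We have shown that a tame enlargement of the second family, contained in the right piecewise testable languages, makes the join undecidable. Consequently no general algorithm can decide joins from the tameness of their members, and the parameter needed by a combined learner can exceed every computable bound. We have also found joins of known families for which separation is undecidable.

We have not determined whether membership is decidable for the joins of Section 5 or for $RPWT\vee LT$. Nor do our examples settle whether the join of two completely tame pseudovarieties is always decidable.

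## References

[1] D. Albert, R. Baldinger, J. Rhodes, "Undecidability of the identity problem for finite semigroups", *Journal of Symbolic Logic*, 57, pp. 179-192, 1992.

[2] J. Almeida, *Finite Semigroups and Universal Algebra*, World Scientific, 1994.

[3] J. Almeida, "Some algorithmic problems for pseudovarieties", *Publicationes Mathematicae Debrecen*, 54, pp. 531-552, 1999.

[4] J. Almeida, A. Azevedo, M. Zeitoun, "Pseudovariety joins involving J-trivial semigroups", *International Journal of Algebra and Computation*, 9, pp. 99-112, 1999.

[5] J. Almeida, A. Costa, "Profinite topologies", in *Handbook of Automata Theory*, Vol. I, EMS Press, 2021. Numbering as in arXiv:1804.08004.

[6] J. Almeida, J. C. Costa, M. Zeitoun, "Tameness of pseudovariety joins involving R", *Monatshefte für Mathematik*, 146, pp. 89-111, 2005.

[7] J. Almeida, B. Steinberg, "On the decidability of iterated semidirect products with applications to complexity", *Proceedings of the London Mathematical Society*, 80, pp. 50-74, 2000.

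[8] J. Berstel, *Transductions and Context-Free Languages*, Teubner, 1979.

[9] J. A. Brzozowski, F. E. Fich, "Languages of R-trivial monoids", *Journal of Computer and System Sciences*, 20, pp. 32-49, 1980.

[10] J. A. Brzozowski, I. Simon, "Characterizations of locally testable events", *Discrete Mathematics*, 4, pp. 243-271, 1973.

[11] J. C. Costa, C. Nogueira, "Tameness of joins involving the pseudovariety of local semilattices", *International Journal of Algebra and Computation*, 22, 2012.

[12] J. C. Costa, M. L. Teixeira, "Tameness of the pseudovariety LSl", *International Journal of Algebra and Computation*, 14, pp. 627-654, 2004.

[13] S. Eilenberg, *Automata, Languages, and Machines*, Vol. B, Academic Press, 1976.

[14] O. Finkel, "The exact complexity of the infinite Post Correspondence Problem", *Information Processing Letters*, 115, pp. 609-611, 2015.

[15] P. García, J. Ruiz, "Learning k-testable and k-piecewise testable languages from positive data", *Grammars*, 7, pp. 125-140, 2004.

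[16] E. M. Gold, "Language identification in the limit", *Information and Control*, 10, pp. 447-474, 1967.

[17] K. Henckell, "Pointlike sets: the finest aperiodic cover of a finite semigroup", *Journal of Pure and Applied Algebra*, 55, pp. 85-126, 1988.

[18] D. Lambert, "Multitier phonotactics with logic and algebra", *Phonology*, 43, e9, 2026.

[19] K. Ruohonen, "Reversible machines and Post's correspondence problem for biprefix morphisms", *Elektronische Informationsverarbeitung und Kybernetik*, 21, pp. 579-595, 1985.

[20] I. Simon, "Piecewise testable events", *Lecture Notes in Computer Science*, 33, pp. 214-222, 1975.

[21] B. Steinberg, "On pointlike sets and joins of pseudovarieties", *International Journal of Algebra and Computation*, 8, pp. 203-231, 1998.

[22] H. Straubing, *Finite Automata, Formal Logic, and Circuit Complexity*, Birkhäuser, 1994.
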